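# Safe Reinforcement Learning When Only the Surviving Episodes Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$-safe reinforcement learning in a reach-avoid problem where entering the forbidden set destroys the record of the episode. The learner sees the trajectories that reach the goal, and of the others it learns only that they were lost. We show that an optimal policy can still be learned safely, and we determine the price. Suppose that the goal remains accessible and that the proxy set has $m\ge2$ states. For a large number $K$ of episodes, the minimax regret is then of order
$$\big(\min\{m^2p,\;m\}\big)^{1/3}K^{2/3}.$$
The bounds match up to a universal constant when $mp\le1$, and up to a factor of order $(\log m)^{1/3}$ otherwise. The number of states, the number of actions and the stopping time do not enter the leading term. Without safe actions, the regret can be linear even if a risk-free policy is known.

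## I. Introduction

Safe reinforcement learning (RL) seeks good policies for an unknown system while keeping the probability of an accident below a level $p$. Existing algorithms learn from the accidents that do occur, by reading where each one happened. This is not always possible. An underwater vehicle, or a drone out of radio range, delivers its log only if it comes back. The operator then faces the difficulty of Wald's study of returning aircraft [7]: the data are selected by the event that is to be controlled.

Mazumdar, Wisniewski and Bujorianu [1] formulate safe RL with a terminal forbidden set. They use a *proxy set*, outside of which no accident can occur in one step, and a *safe action* at each proxy state. Both serve there to build a baseline policy. We ask what can be learned in their model from the survivors alone. It turns out that the safe actions make learning possible, and the size of the proxy set fixes its cost.

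*Related literature:* When all trajectories are observed, regret $\tilde O(\sqrt K)$ is attainable with safety in every episode [3]–[6]. A regret analysis for the reach-avoid setting is given in [2]. The benefit of a proxy set is shown in [1], [2] by simulation. All these algorithms use the transitions of failed episodes.

RL with censoring, dropout or external termination [8]–[10] retains the trajectory up to the interruption. Under fully bandit feedback [11], no trajectory is seen, but the total reward always is. In our problem, a failure hides both the trajectory and its reward. We know of no earlier regret bound for this feedback.

The exponent $2/3$ is familiar from partial monitoring [12], where it arises when information must be bought with suboptimal actions. Our lower bound uses that mechanism with Assouad's method. Our upper bound borrows layer-wise exploration, multiplicatively accurate rough models and covering designs from [13], [14], and misspecified least squares from [16]. The new step is to reduce everything that the survivors hide to one unknown number per proxy state, and to measure these numbers safely at the optimal rate.

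*Contributions:*

- We prove a regret lower bound of $\frac1{25}(\min\{m^2p,m\})^{1/3}K^{2/3}$. It holds for all algorithms, safe or not (Theorem 1).
- We give an algorithm that is $p$-safe in every episode with high confidence. Its leading regret term is $8\bar D^{1/3}K^{2/3}$, where $\bar D=O(\min\{m^2p,m\log m\})$ (Theorem 2).
- We show that this rate fails if either the safe actions or the accessibility of the goal is removed (Proposition 1).

Section II states the problem. Section III contains the results and their proofs. Section IV works through an example, and Section V concludes.

## II. Background and Problem Formulation

Consider a finite Markov decision process (MDP) with action set $\mathcal A$ and unknown transition probabilities $P(x,a,y)$. The states are partitioned into a taboo set $H$, a goal set $E$ and a forbidden set $U$. We merge $E$ into one state and put $n=|H|+1$ and $A=|\mathcal A|$. An episode starts at $\bar x\in H$ and stops at the hitting time $\tau$ of $E\cup U$. It *returns* if $X_\tau\in E$ and is *lost* otherwise.

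**Assumption 1.** A number $T$ is known such that $\tau\le T$ almost surely, from every state of $H$ and under every policy. The rewards $r(x,a)\ge0$ are known. They are scaled so that the total reward of an episode is almost surely at most $1$.

The bound on $\tau$ is the one assumed in [1]. It excludes cycles in $H$, so an episode visits each state at most once.

A *plan* is a deterministic rule that maps histories of length at most $T$ to actions. A *policy* is a distribution over the finitely many plans. This includes the stationary randomized policies. We write
$$S_\pi(x)=\mathbb P^x_\pi[X_\tau\in U],\qquad Z_\pi=1-S_\pi(\bar x),\qquad J_\pi=\mathbb E^{\bar x}_\pi\sum_{t=0}^{\tau-1}r(X_t,A_t).$$
As in [1], $J_\pi$ includes the rewards earned before an accident. The occupation measure $\gamma_\pi(x,a)$ is the probability that the episode uses $(x,a)$, and $\gamma_\pi(x)=\sum_a\gamma_\pi(x,a)$. All these quantities are linear in $\pi$.

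**Definition 1 ($p$-safety).** A policy is $p$-safe if $S_\pi(\bar x)\le p$. We denote by $\pi^*$ a $p$-safe policy of largest value, and by $J^*$ its value.

**Definition 2 (Proxy set and safe action).** An action $a$ is safe at $x$ if $\sum_{y\in U}P(x,a,y)=0$. A set $U'\subseteq H$ is a proxy set if all actions are safe at all states of $H\setminus U'$.

This is the property of the proxy set on which the baseline policy of [1] relies.

**Assumption 2.** A proxy set $U'$ with $m$ states is known, together with one safe action at each of its states.

We fix a known safe action at every state of $H$. The plan $\pi^0$ that always takes it satisfies $Z_{\pi^0}=1$.

**Assumption 3.** There is $\sigma>0$, unknown to the learner, such that $S_\pi(x)\le1-\sigma$ for all $\pi$ and all $x\in H$.

This is a quantitative form of the accessibility assumption of [2].

**Problem $\mathcal P$:** In episode $k=1,\dots,K$, the learner selects a policy $\pi_k$ and runs it. The learner knows its own random draws. It observes the trajectory if the episode returns, and otherwise only the fact of the loss. Given $w\in(0,1)$, all the $\pi_k$ must be $p$-safe with probability at least $1-w$. Subject to this, minimize the regret
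$$\mathcal R(K)=\mathbb E\sum_{k=1}^K\big(J^*-J_{\pi_k}\big).$$

## III. Safe Policy Learning from Survivors

We first describe what the observations hide, and then construct the algorithm.

### A. What the Survivors Reveal

**Lemma 1.** Let $\varphi>0$ be a function on $H\cup E$ that takes the same value at $\bar x$ and at the goal. Suppose that two MDPs satisfy
$$P'(x,a,y)=P(x,a,y)\,\varphi(y)/\varphi(x),\qquad y\in H\cup E,$$
for every pair $(x,a)$ that $\pi$ may select. Then the observation under $\pi$ has the same law in both.

*Proof.* The factors telescope along each returning path. The probability of a loss is the remaining mass. ∎

This change of kernel is a Doob transform. At a pair that is safe in both MDPs, the two rows sum to one over $H\cup E$, which forces $\varphi(x)=\sum_yP(x,a,y)\varphi(y)$. Hence $\varphi$ is free only at the proxy states, and taking safe actions there removes the freedom. The next result shows what this costs.

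**Theorem 1.** Let $m\ge2$, $p\le1/2$, $D=\min\{m^2p,m\}$ and $K\ge3D/p^3$. For every algorithm there is an MDP that satisfies Assumptions 1–3, with $|H|=m+1$, $A=T=3$ and $\sigma=1/2$, on which
$$\mathcal R(K)\ge\tfrac1{25}D^{1/3}K^{2/3}.$$

*Proof.* Put $\ell=\lfloor m/2\rfloor$, $D_\ell=\min\{\ell^2p,\ell\}$ and $\varepsilon=\frac13(D_\ell/K)^{1/3}$. Then $D/9\le D_\ell\le D$ and $\varepsilon\le p/4$. For $s\in\{-1,1\}^\ell$, let $\kappa_i=p/2-s_i\varepsilon$.

The proxy states are $z_i,z_i'$ for $i\le\ell$. If $m$ is odd, we add an unreachable one that leads to the goal. The transitions are as follows.

- At $\bar x$, every action pays $0$ and leads to a uniformly chosen $z_i$.
- At each proxy state, the safe action pays $0$ and leads to the goal.
- At $z_i$, the second action pays $1-p/2$. It leads to $U$ with probability $p$, and otherwise to the goal.
- At $z_i$, the third action pays $0$. It leads to $U$ with probability $\kappa_i$, and otherwise to $z_i'$.
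- At $z_i'$, the two other actions pay $1$. They lead to the goal with probability $(1-p)/(1-\kappa_i)$, and otherwise to $U$.

A plan thus chooses one of four options in each branch $i$.

| Option | Actions | Return probability | Value |
|---|---|---|---|
| idle | safe | $1$ | $0$ |
| stay | second | $1-p$ | $1-p/2$ |
| go | third, then not safe | $1-p$ | $1-p/2+s_i\varepsilon$ |
| test | third, then safe | $1-\kappa_i$ | $0$ |

Every policy is $p$-safe, so $\pi^*$ takes the best option in each branch.

Consider a plan that tests $j$ branches and idles in $j_0$. Its regret is at least $(j+j_0)/(2\ell)$. Flipping $s_i$ changes its observation law only if it tests branch $i$. In that case, mass $2\varepsilon/\ell$ moves between two outcomes. One is a return through branch $i$, which has probability at least $1/(2\ell)$. The other is a loss, which has probability at least $p(\ell-j_0)/(4\ell)$.

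The Kullback–Leibler (KL) divergence is at most the $\chi^2$ divergence. For $j\ge1$, its average over $i$ is therefore at most
$$\frac j\ell\cdot\frac{4\varepsilon^2}{\ell^2}\Big(2\ell+\frac{4\ell}{p(\ell-j_0)}\Big)\le\frac{24\varepsilon^2}{D_\ell}\cdot\frac{j+j_0}{\ell}.$$
Here we used $j/(\ell-j_0)\le(j+j_0)/\ell$, which holds because $j+j_0\le\ell$.

Let $\bar{\mathcal R}$ be the regret averaged over $s$. By the chain rule, the divergence between the laws of the whole interaction before and after the flip, averaged over $s$ and $i$, is at most $48\varepsilon^2\bar{\mathcal R}/D_\ell$. Suppose $\bar{\mathcal R}\le D_\ell/(96\varepsilon^2)$. The inequalities of Pinsker and Jensen then bound the average total variation distance $\overline{\mathrm{TV}}$ by $1/2$.

Branch $i$ contributes regret at least $\varepsilon/\ell$ if the plan goes while $s_i=-1$, or does not go while $s_i=1$. Pairing each $s$ with its flip gives
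$$\bar{\mathcal R}\ge\tfrac12\varepsilon K\,(1-\overline{\mathrm{TV}}).\tag{1}$$
In all cases, therefore,
$$\bar{\mathcal R}\ge\min\Big\{\frac{D_\ell}{96\varepsilon^2},\frac{\varepsilon K}4\Big\}=\tfrac1{12}D_\ell^{1/3}K^{2/3}\ge\tfrac1{25}D^{1/3}K^{2/3}.\qquad∎$$

The rate becomes worse if the assumptions are weakened.

**Proposition 1.** Let $p\le1/2$.

i) If safe actions need not exist, the minimax regret is at least $pK/8$. This holds even for $m=2$, $\sigma=1/2$ and a known policy of zero risk.

ii) Without Assumption 3, the minimax regret is at least $\frac1{32}(Ap^2)^{1/3}K^{2/3}$ whenever $pK\ge A\ge2$. This holds even for $m=1$.

*Proof of claim i).* Use the construction above with $\ell=1$ and $\varepsilon=p/4$. Replace the safe action at $z_1'$ by a copy of the other actions. Idling still has zero risk, but testing is impossible. Hence (1) holds with $\overline{\mathrm{TV}}=0$.

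*Proof of claim ii).* At $\bar x$, action $a$ pays $0$. It leads to the goal, to a state $y$, or to the proxy state $z$, with probabilities $1-p$, $p(\frac12+\varepsilon_a)$ and $p(\frac12-\varepsilon_a)$. At $y$, every action pays $1/2$ and leads to $z$. At $z$, the safe action pays $0$ and leads to the goal, while the others pay $1/2$ and lead to $U$. Every policy is $p$-safe. In model $0$, all $\varepsilon_a$ vanish. In model $i$, only $\varepsilon_i=\varepsilon:=\frac14(A/(pK))^{1/3}$ is nonzero.

The observation law of a plan differs between models $0$ and $i$ only if it starts with action $i$ and takes the safe action at $z$ after at least one of the two routes. Such a plan has regret at least $p/4$ in model $0$. It contributes divergence at most $-\frac p2\log(1-4\varepsilon^2)\le4p\varepsilon^2$.

If $\mathcal R_0$ is the regret in model $0$, the divergences from model $0$ to the $A$ other models thus sum to at most $16\varepsilon^2\mathcal R_0$. So either $\mathcal R_0\ge A/(128\varepsilon^2)$, or the average total variation distance is at most $1/4$. A wrong first action costs at least $p\varepsilon/2$ in model $i$. In the second case, the average regret is therefore at least $\frac12p\varepsilon K(1-\frac1A-\frac14)\ge p\varepsilon K/8$. Both cases give the claim. ∎

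### B. Safe Baseline Policy Design

The algorithm has four phases. The first produces a nearly optimal baseline policy, which is cheap to run for a long time. All our estimates of kernels are lower estimates, and we begin with two facts about them.

Let $G\ge0$ be a kernel on $H\times\mathcal A\times(H\cup E)$, possibly time-dependent. The *$G$-weight* of a path under $\pi$ is its probability with $G$ in place of $P$. This defines $\gamma^G_\pi$, $Z^G_\pi$ and $J^G_\pi=\sum_{x,a}\gamma^G_\pi(x,a)r(x,a)$. From here on, sums over $y$ range over $H\cup E$.

Suppose $G\le P$. Run $\pi$, and *mark* each transition into $H\cup E$ independently with probability $1-G/P$. The $G$-weight of a path is then the probability that it occurs without marks. Decomposing by the first mark, the probability that a mark occurs is
$$\delta^G_\pi=\sum_{t,x,a}\gamma^G_{\pi,t}(x,a)\sum_y(P-G_t)(x,a,y),\tag{2}$$
where $\gamma^G_{\pi,t}$ is the contribution of time $t$ to $\gamma_\pi^G$. Since the total reward is at most $1$,
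$$Z_\pi-Z^G_\pi,\qquad J_\pi-J^G_\pi,\qquad\gamma_\pi(x,a)-\gamma^G_\pi(x,a)\qquad\text{all lie in }[0,\delta^G_\pi].\tag{3}$$

**Lemma 2.** The frequency $\hat u$ of an event of probability $u$ in $M$ independent trials satisfies
$$\mathbb P\big[|\sqrt{\hat u}-\sqrt u|>\eta\big]\le2e^{-M\eta^2}.$$
Further, let $u\le v$, and suppose that $|\sqrt{\hat u}-\sqrt u|\le\eta$ and $|\sqrt{\hat v}-\sqrt v|\le\eta$. Define
$$[\hat u:\hat v]_\eta=\Big(\frac{(\sqrt{\hat u}-\eta)_+}{\sqrt{\hat v}+\eta}\Big)^2.$$
This number vanishes if $u=0$. If $v>0$, then
$$0\le\sqrt{u/v}-\sqrt{[\hat u:\hat v]_\eta}\le4\eta/\sqrt v.$$

*Proof.* The first claim follows from Chernoff's bound, because the Bernoulli divergence satisfies $\mathrm{kl}(u',u)\ge(\sqrt{u'}-\sqrt u)^2$. For the others, the numerator lies between $(\sqrt u-2\eta)_+$ and $\sqrt u$, and the denominator between $\sqrt v$ and $\sqrt v+2\eta$. The difference is thus nonnegative and at most $2\eta(\sqrt u+\sqrt v)/v$. ∎

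We use the parameters
$$L=\log\frac{8Tn^2AK}{w},\quad M_1=\lceil K^{4/7}\rceil,\quad M_2=\lceil K^{6/7}\rceil,\quad\eta_i=\sqrt{\frac L{M_i}},\quad\Delta=\frac{10Tn^2\eta_1}{\sqrt p}.$$
Phases 1 and 2 compute at most $4Tn^2A$ frequencies. In Phase $i$, each comes from a batch of $M_i$ episodes that are i.i.d. given the past. Let $\mathcal G$ be the event that all their square roots are within the corresponding $\eta_i$ of the true values. Lemma 2 gives $\mathbb P[\mathcal G]\ge1-w/K$. **Lemmas 3–6 are stated on $\mathcal G$.**

*Phase 1 (rough model).* We build kernels $G_0,\dots,G_{T-1}$ in turn. Given $G_0,\dots,G_{t-1}$, let $q_t(x)$ be the largest weight that a policy gives to $\{X_t=x\}$ under these kernels. Let $\pi_{t,x}$ attain it.

For each $(x,a)\in H\times\mathcal A$, run $M_1$ episodes of the following policy. Toss a coin that shows heads with probability $p$. On heads, follow $\pi_{t,x}$ before time $t$, and take $a$ at time $t$ if $X_t=x$. In every other situation, take the safe action. This policy is $p$-safe.

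Let $\hat u$ be the frequency of $\{\text{heads},X_t=x,X_{t+1}=y\}$ in this batch. Let $\hat v$ be the frequency of $\{\text{heads},X_t=x\}$ in the batch where $a$ is the safe action. Each of these events implies a return, so both frequencies are observed. Set
$$G_t(x,a,y)=[\hat u:\hat v]_{\eta_1},\qquad G=\max_tG_t\quad\text{(entrywise)}.$$

**Lemma 3.** We have $G\le P$. Every policy satisfies $\delta^G_\pi\le\Delta$ and $\gamma_\pi(x,a)\le3\gamma^G_\pi(x,a)+\Delta^2$.

*Proof.* The two events have probabilities $u=vP(x,a,y)$ and $v$. Lemma 2 gives $G_t\le P$ for all $t$, and hence $v\ge pq_t(x)$ and $q_t(x)\le1$. It also gives
$$q_t(x)\big(\sqrt P-\sqrt{G_t}\big)^2(x,a,y)\le16\eta_1^2/p.\tag{4}$$
Now use $P-G_t\le2\sqrt P(\sqrt P-\sqrt{G_t})$ and $\sum_y\sqrt{P(x,a,y)}\le\sqrt n$ in (2). The mark probability for the time-dependent kernel $(G_t)$ is then at most $8Tn^{3/2}\eta_1/\sqrt p\le\Delta$. Enlarging the kernel to $G$ only lowers this probability.

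For the last claim, put $G_t'=\min\{P,(1+1/T)G_t\}$. Weights under $(G'_t)$ are at most three times those under $(G_t)$. Young's inequality gives $P-G_t'\le(1+T)(\sqrt P-\sqrt{G_t})^2$. Hence (2) and (4) yield
$$\delta^{G'}_\pi\le3Tn^2(1+T)\cdot16\eta_1^2/p\le\Delta^2.$$
Apply (3) to $G'$. ∎

*The baseline.* Let $\underline J=\max\{J^G_\pi:Z^G_\pi\ge1-p\}$, and consider the convex set
$$\mathcal N=\{\pi:\ Z^G_\pi\ge1-p,\ \ J^G_\pi\ge\underline J-2\Delta/p\}.$$
For each pair $(x,a)$, choose a maximizer of $\gamma^G_\pi(x,a)$ over $\mathcal N$. Let $\bar\pi$ be the average of these maximizers. The baseline is the stationary policy
$$\mu(a|x)=\gamma^G_{\bar\pi}(x,a)/\gamma^G_{\bar\pi}(x),$$
with the safe action used where the denominator vanishes. Induction along a topological order of $H$ shows that $\gamma^G_\mu=\gamma^G_{\bar\pi}$. Thus $\mu\in\mathcal N$.

Call $\pi$ *covered* if $\gamma^G_\pi(x,a)\le2nA\,\gamma^G_\mu(x,a)$ for all $(x,a)$. Write $\pi_\alpha=(1-\alpha)\pi^*+\alpha\pi^0$.

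**Lemma 4.** The baseline is $p$-safe, and every covered policy satisfies
$$\gamma_\pi(x,a)\le6nA\,\gamma_\mu(x,a)+\Delta^2.\tag{5}$$
If $\Delta\le p/2$, then $\mathcal N$ is nonempty, $J_\mu\ge J^*-4\Delta/p$, and $\pi_\alpha$ is covered for $0\le\alpha\le\Delta/p$.

*Proof.* The first two claims follow from $G\le P$ and Lemma 3.

Let $\alpha_0=\Delta/p\le1/2$. For every $\alpha\in[0,1]$,
$$Z_{\pi_\alpha}\ge1-p+\alpha p,\qquad J_{\pi_\alpha}\ge J^*-\alpha.\tag{6}$$
By (3), $Z^G_{\pi_{\alpha_0}}\ge1-p$ and $J^G_{\pi_{\alpha_0}}\ge J^*-2\Delta/p$. Also $\underline J\le J^*$, since $G\le P$. It follows that $\pi_{\alpha_0}\in\mathcal N$ and that $J_\mu\ge\underline J-2\Delta/p\ge J^*-4\Delta/p$. Finally, for $\alpha\le\alpha_0$, the construction of $\bar\pi$ gives
$$\gamma^G_{\pi_\alpha}\le2\gamma^G_{\pi_{\alpha_0}}\le2nA\,\gamma^G_\mu.\qquad∎$$

### C. $p$-Safe Learning Algorithm (Algorithm 1)

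*Phase 2 (the kernel up to a Doob transform).* Run $\mu$ for $M_2$ episodes. Let $\hat u(x,a,y)$ be the fraction of them that return and contain the transition $(x,a,y)$. Let $\hat v(x)$ be the fraction that return and visit $x$. Set
$$Q(x,a,y)=\frac{[\hat u(x,a,y):\hat v(x)]_{\eta_2}}{\mu(a|x)},\qquad\underline h=\Big(\sqrt{\hat v(\bar x)}-\eta_2\Big)_+^2,$$
with $Q=0$ where $\mu(a|x)=0$. The *candidate policies* form the compact convex set
$$\mathcal C=\{\pi\text{ covered}:\ \underline h\,Z^Q_\pi\ge1-p\}.$$
We shall see that $Q$ suffices to certify their safety. To compare their values, we use the following experiment.

**Definition 3 (Probe).** The probe of $\pi$ draws $\lambda$ uniformly from $[0,1)$ and follows $\pi$. It is *triggered* at the first step where the action proposed by $\pi$ would raise the accumulated reward above $\lambda$. It then discards the proposal. From that step on, it uses $\mu$ outside $U'$ and the safe action on $U'$. Its *exit* is the first state of $U'\cup E$ that it occupies at or after the trigger.

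A triggered probe always returns. Hence the probe of a $p$-safe policy is $p$-safe. Moreover, the trigger occurs at the pair $(x,a)$ with probability $\gamma_\pi(x,a)r(x,a)$. If $f_\pi(z)$ denotes the probability of exit $z$, we obtain
$$J_\pi=\sum_{z\in U'\cup E}f_\pi(z).\tag{7}$$

Put $d=m+1=|U'\cup E|$. Let $b_\pi(z)$ be the $Q$-weight of the probe's paths up to an exit at $z$. The vector $b_\pi\in\mathbb R^d_+$ is known to the learner and is linear in $\pi$. Let $c_\pi$ be the probability that the probe returns untriggered, and let $\hat c_\pi$ be $\underline h$ times the $Q$-weight of that event.

The next lemma is the main step. It shows that a single vector in $\mathbb R^d$ determines the values of all the candidates, up to a small error.

**Lemma 5.** Let $\xi=52n^4A^2\eta_2/\sqrt\sigma+n^2A^2\Delta^2$. There is $\theta\in\mathbb R^d_+$ such that every covered policy satisfies:

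i) $Z_\pi-\xi\le\underline h\,Z^Q_\pi\le Z_\pi$;

ii) $b_\pi(z)\theta(z)\le f_\pi(z)$ for all $z$, and $0\le J_\pi-\langle b_\pi,\theta\rangle\le\xi$;

iii) $0\le c_\pi-\hat c_\pi\le\xi$.

*Proof.* Let $h(x)=1-S_\mu(x)\ge\sigma$, with $h=1$ at the goal. Since $\mu$ is stationary, the frequencies $\hat u$ and $\hat v$ estimate
$$u=\gamma_\mu(x,a)P(x,a,y)h(y),\qquad v=\gamma_\mu(x)h(x).$$
For the analysis, define
$$F(x,a,y)=Q(x,a,y)\,h(x)/h(y),\qquad\theta(z)=h(\bar x)/h(z).$$
The $F$-weight of a path from $\bar x$ to $z$ is $\theta(z)$ times its $Q$-weight. Lemma 2 gives $F\le P$. When $\gamma_\mu(x,a)>0$, it also gives $\sqrt P-\sqrt F\le4\eta_2/\sqrt{\sigma\gamma_\mu(x,a)}$. As in Lemma 3, we deduce
$$\gamma_\mu(x,a)\sum_y(P-F)(x,a,y)\le8\eta_2\sqrt{n/\sigma}.\tag{8}$$

Let $\gamma^{x'}_\mu$ be the occupation measure of $\mu$ started at $x'$. Between the trigger and the exit, the probe follows $\mu$. So the probability that it uses $(x,a)$ while no exit has occurred is at most
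$$\gamma_\pi(x,a)+\sum_{x'\in H}\gamma_\pi(x')\gamma^{x'}_\mu(x,a)\le6n^2A\,\gamma_\mu(x,a)+nA\Delta^2.$$
The inequality uses (5), together with $\gamma^{x'}_\mu(x,a)\le1$ and $\gamma_\mu(x')\gamma^{x'}_\mu(x,a)\le\gamma_\mu(x,a)$.

Now mark transitions according to $F$. By (8) and a union bound over the pairs, the probability of a mark while no exit has occurred is at most
$$\xi'=48n^4A^2\eta_2/\sqrt\sigma+n^2A^2\Delta^2.$$
The same calculation gives $\delta^F_\pi\le\xi'$.

The number $b_\pi(z)\theta(z)$ is the probability of exiting at $z$ with no earlier mark. With (7), this proves claim ii).

Similarly, $h(\bar x)Z^Q_\pi=Z^F_\pi$ lies in $[Z_\pi-\xi',Z_\pi]$. Also, $h(\bar x)$ times the $Q$-weight of an untriggered return lies in $[c_\pi-\xi',c_\pi]$. Finally, $\hat v(\bar x)$ estimates $h(\bar x)$, so
$$1-4\eta_2/\sqrt\sigma\le\underline h/h(\bar x)\le1.$$
Claims i) and iii) follow, because $\xi'+4\eta_2/\sqrt\sigma\le\xi$. ∎

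*Phase 3 (probing).* It remains to estimate $\theta$. Put
$$\bar D=\min\{d^2p,\ d\log(2ed)\},\qquad N=\lceil4\bar D^{1/3}K^{2/3}\rceil.$$
The method depends on which term attains the minimum.

*(a) If $\bar D=d^2p$, count the losses.* We use the Kiefer–Wolfowitz theorem [15, Thm. 21.1]. It states that a compact set $B\subset\mathbb R^d$ carries a distribution, on at most $d(d+1)/2$ points, whose second-moment matrix $V$ satisfies $b^\top V^{-1}b\le d$ for all $b\in B$. Inverses are taken on the span of $B$.

Apply this to $B=\{b_\pi:\pi\in\mathcal C\}$. For each support point of mass $\omega$, probe a corresponding candidate $\lceil N\omega\rceil$ times. Let $b_k$ and $\hat c_k$ belong to the $k$th probe, and let $I_k$ indicate its return. Set
$$W=\sum_kb_kb_k^\top,\qquad\hat\theta=W^{-1}\sum_kb_k(I_k-\hat c_k).$$

*(b) Otherwise, count the exits.* Discard the coordinates on which $b_\pi$ vanishes for all $\pi\in\mathcal C$. Choose $\nu\in\mathcal C$ to maximize $\sum_z\log b_\nu(z)$, and probe it $N$ times. With $\hat f(z)$ the frequency of exit $z$, set
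$$\hat\theta(z)=\hat f(z)/b_\nu(z).$$

**Lemma 6.** Suppose that $\mathcal C\ne\emptyset$, $N\ge d^2$ and $d\xi\le1$. Phase 3 uses at most $N+d^2$ episodes. Conditionally on Phases 1 and 2,
$$\mathbb E\max_{\pi\in\mathcal C}\big|\langle b_\pi,\hat\theta-\theta\rangle\big|\le4\sqrt{\bar D/N}+3d\xi.$$

*Proof for method (a).* Rounding adds at most $d^2$ episodes. The probe of $\pi$ returns with probability $J_\pi+c_\pi$. By Lemma 5,
$$I_k-\hat c_k=\langle b_k,\theta\rangle+\beta_k+\chi_k,$$
where $0\le\beta_k\le2\xi$ and the $\chi_k$ are independent and centered. Each probe is $p$-safe by Lemma 5 i), so $\operatorname{Var}\chi_k\le p$.

Since $W\succeq NV$, all candidates satisfy $\|b_\pi\|_{W^{-1}}\le\sqrt{d/N}$. The matrix $(b_k^\top W^{-1}b_l)_{k,l}$ is an orthogonal projection of rank at most $d$. Hence
$$\mathbb E\Big\|\sum_kb_k\chi_k\Big\|^2_{W^{-1}}\le pd,\qquad\Big\|\sum_kb_k\beta_k\Big\|_{W^{-1}}\le\|\beta\|_2\le2\xi\sqrt{2N}.$$
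By the Cauchy–Schwarz inequality, the expected maximum is at most $d\sqrt{p/N}+3\sqrt d\,\xi$.

*Proof for method (b).* Fix $\pi\in\mathcal C$ and put $\rho(z)=b_\pi(z)/b_\nu(z)$. First-order optimality of $\nu$ in the direction of $\pi$ gives $\sum_z\rho(z)\le d$. By Lemma 5 ii),
$$0\le\sum_z\rho(z)f_\nu(z)-\langle b_\pi,\theta\rangle\le d\xi.$$
In particular, $\sum_z\rho(z)f_\nu(z)\le2$.

Let $\zeta=\max_z|\hat f(z)^{1/2}-f_\nu(z)^{1/2}|$. Then $|\hat f-f_\nu|\le2\zeta\sqrt{f_\nu}+\zeta^2$, and the Cauchy–Schwarz inequality gives
$$|\langle b_\pi,\hat\theta-\theta\rangle|\le2\zeta\sqrt{2d}+d\zeta^2+d\xi.$$
The right-hand side does not depend on $\pi$. Lemma 2 gives $\mathbb P[N\zeta^2>t]\le2de^{-t}$, and so $\mathbb E\zeta^2\le\log(2ed)/N$. The expected maximum is at most $2\sqrt{2\bar D/N}+\bar D/N+d\xi$. This suffices because $\bar D\le d^2\le N$. ∎

*Phase 4 (commitment).* In the remaining episodes, run a maximizer $\hat\pi$ of $\langle b_\pi,\hat\theta\rangle$ over $\mathcal C$.

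We can now prove the main result.

**Theorem 2.** Let Assumptions 1–3 hold. With probability at least $1-w$, every policy used by Algorithm 1 is $p$-safe. Moreover,
$$\mathcal R(K)\le8\,\bar D^{1/3}K^{2/3}+\Lambda K^{4/7},$$
where $\bar D=\min\{(m+1)^2p,\ (m+1)\log(2e(m+1))\}$ and $\Lambda$ is a fixed polynomial in $n$, $A$, $T$, $1/p$, $1/\sigma$ and $L$.

*Proof.* The plan $\pi^0$ and the policies of Phase 1 are always $p$-safe. On $\mathcal G$, the baseline is $p$-safe by Lemma 4. The candidates, and hence their probes, are $p$-safe by Lemma 5 i). This proves the first claim for every $K$.

For the regret, suppose first that
$$\Delta\le p/2,\qquad\xi\le\Delta,\qquad d\xi\le1,\qquad N\ge d^2.\tag{9}$$
Work on $\mathcal G$ and take $\alpha=\xi/p$. The policy $\pi_\alpha$ is covered by Lemma 4. It belongs to $\mathcal C$ by (6) and Lemma 5 i). Let $\mathcal E$ denote the maximum in Lemma 6. Then Lemma 5 ii) gives
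$$J_{\hat\pi}\ge\langle b_{\hat\pi},\theta\rangle\ge\langle b_{\pi_\alpha},\theta\rangle-2\mathcal E\ge J^*-2\xi/p-2\mathcal E.$$

An episode of Phase 1 or 3 costs at most $1$. An episode of Phase 2 costs at most $4\Delta/p$. The complement of $\mathcal G$ contributes at most $1$ in total. Therefore
$$\mathcal R(K)\le\Big(N+8K\sqrt{\bar D/N}\Big)+\Big(1+d^2+TnAM_1+\frac{4M_2\Delta}p+\frac{2K\xi}p+6dK\xi\Big).$$
The first bracket is at most $8\bar D^{1/3}K^{2/3}+1$.

By the choice of parameters, there is a polynomial $\Lambda_0$ in the stated quantities such that
$$K^{-2/7}\le\Delta\le\Lambda_0K^{-2/7},\qquad\xi\le\Lambda_0K^{-3/7}.$$
Thus the second bracket is at most a polynomial multiple of $K^{4/7}$.

These bounds, with $N\ge p^{1/3}K^{2/3}$, also show that (9) holds once $K$ exceeds some polynomial $\Lambda_1$ in the same quantities. If it does not, then $\mathcal R(K)\le K\le\Lambda_1$. ∎

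**Remark 1.** The term $\Lambda K^{4/7}$ is dominated once $K$ exceeds a polynomial in $n,A,T,1/p,1/\sigma$ and $\log(1/w)$. The MDPs of Theorem 1 can be padded with unreachable states and duplicate actions. Hence, for $m\ge2$, $|H|>m$, $A,T\ge3$ and $p,\sigma\le1/2$, the two theorems give the minimax rate stated in the abstract.

**Remark 2.** Lemmas 3 and 4 do not use Assumption 3. Take $M_1=\lceil K^{2/3}\rceil$ and run $\mu$ in all episodes after Phase 1. This is safe with probability at least $1-w$, and the regret is at most $1+TnAM_1+4K\Delta/p$. So $2/3$ is the minimax exponent under Assumptions 1 and 2 alone. By Proposition 1 ii), the coefficient must then depend on the size of the MDP.

**Algorithm 1: $p$-safe RL from survivors**

1. **Input:** $p$, $w$, $K$, $T$, $\bar x$, the rewards, the proxy set and its safe actions.
2. Run Phase 1. Compute $G$ and the baseline $\mu$.
3. Run $\mu$ for $M_2$ episodes. Compute $Q$, $\underline h$ and the candidate set $\mathcal C$.
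4. Run the probes of Phase 3. Compute $\hat\theta$.
5. Run $\hat\pi\in\arg\max_{\pi\in\mathcal C}\langle b_\pi,\hat\theta\rangle$.
6. Throughout, stop after $K$ episodes. If a step is infeasible or undefined, use $\pi^0$ from then on.

## IV. Illustrating Example

Take the MDP of Theorem 1 with one branch, $p=0.2$ and $\varepsilon=0.05$. A vehicle can make a nearby delivery worth $0.9$ (*stay*), or travel out to make a delivery worth $1$ (*go*). There are two possible models.

| | Model $+$ | Model $-$ |
|---|---|---|
| Risk on the way out | $0.05$ | $0.15$ |
| Risk on the way back | $3/19$ | $1/17$ |
| Return probability of *go* | $0.8$ | $0.8$ |
| Value of *go* | $0.95$ | $0.85$ |
| Optimal option | *go* | *stay* |

Neither of these two options can distinguish the models. Averaging rewards over the returned episodes rates *go* at $1$ and *stay* at $0.9$. Crediting lost episodes with zero reward rates them at $0.8$ and $0.72$. Both rules select *go*, and in Model $-$ they lose $0.05$ per episode forever.

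The probe of *go* travels out and then takes the safe action instead of delivering. It returns with probability $0.95$ or $0.85$, which is exactly the value of *go*, as (7) predicts. However, it earns nothing. Running $N$ probes costs about $N$ and leaves an error of about $\sqrt{p/N}$ in each later episode. Balancing these gives $p^{1/3}K^{2/3}$.

## V. Conclusion and Future Work

We have shown that $p$-safe learning remains possible when failed episodes leave no record. The regret exponent rises from $1/2$ to $2/3$. When the goal stays accessible, the leading coefficient depends only on the safety level and the number of proxy states.

Several questions remain. The bounds differ by a factor of order at most $(\log m)^{1/3}$ when $mp>1$, and we have not optimized the term $\Lambda K^{4/7}$. Unlike the algorithm of [1], ours uses mixtures and memory within an episode, and we do not claim that it runs in polynomial time. The sharp coefficient without Assumption 3 is also open.
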